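# Fast Sparse Algorithms for Personalized PageRank and M-Matrices in the Memory of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Rubio, Wirth and Pokutta minimize a quadratic with a positive-definite $M$-matrix Hessian over the nonnegative orthant using $\tilde O(k\sqrt\kappa)$ sparse gradients and $O(k)$ memory. Here $k$ is the support size of the solution and $\kappa$ is the condition number. Later algorithms for the PageRank case are faster, but they store the explored graph. We obtain faster algorithms without doing so. For every symmetric positive-definite $M$-matrix, we give a deterministic method that stays in the optimal support, uses $O(k)$ memory, and needs only $\tilde O(\sqrt\kappa)$ gradients. For diagonally dominant matrices, including $\ell_1$-regularized PageRank, we give a Las Vegas method with $\tilde O(k)$ memory and time almost linear in the volume of the support. Finally, we prove that for general $M$-matrices this combination is impossible if only columns of the support may be read.

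## 1 Introduction

Local clustering methods look for a cluster near a seed while inspecting a small part of a graph. The standard tool is approximate personalized PageRank [ACL06], which [FRS+19] recast as an $\ell_1$-regularized quadratic problem. On this problem, the iterates of ISTA stay in the support $S^*$ of the solution. Fountoulakis and Yang [FY22] asked whether such locality is compatible with acceleration.

Martínez-Rubio, Wirth and Pokutta [MWP23] gave an accelerated method, ASPR, for all symmetric positive-definite $M$-matrices. Like ISTA, it stays in $S^*$ and stores $O(k)$ numbers, where $k=|S^*|$. However, it may restart $k$ times, so it improves on ISTA only in some regimes. Faster PageRank algorithms have since appeared [WY26, CWY26, Zho26, LXYZ26]. They keep records of the explored edges or boundary, whose size can far exceed $k$. A dense cluster already has volume of order $k^2$.

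**Acceleration inside the Support.** We remove the factor $k$ from the gradient complexity of ASPR and keep its other guarantees (Theorems 4 and 5). Our method is deterministic, stays in $S^*$, uses $O(k)$ memory, and applies to every symmetric positive-definite $M$-matrix. Its $\tilde O(\sqrt\kappa)$ gradients match the classical first-order lower bound up to logarithms.

**Almost-Linear Time in Small Memory.** For diagonally dominant matrices and every fixed $\delta>0$, we reach high accuracy in expected time $\tilde O(k^\delta\operatorname{vol}(S^*))$ with $\tilde O(k)$ memory (Theorem 9). This is close to the time of one gradient evaluation at the solution, and to the memory needed to hold the solution.

**The Price of Small Memory.** For general $M$-matrices, a small-memory algorithm that reads only columns in $S^*$ can be forced to make $\tilde\Omega(k\operatorname{vol}(S^*))$ queries, with $\kappa$ polynomial in $k$ (Theorem 10). With unrestricted memory, $O(\operatorname{vol}(S^*))$ queries suffice.

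*Table 1. Complexities, with $\operatorname{vol}=\operatorname{vol}(S^*)$ and $\widetilde{\operatorname{vol}}=\widetilde{\operatorname{vol}}(S^*)$. For PageRank, $\kappa=1/\alpha$ and $\operatorname{vol}\le2/\rho$. A dagger marks randomized methods.*

| Method | Class | Time | Space |
|---|---|---|---|
| ISTA [FRS+19] | $M$-matrix | $\tilde O(\kappa\operatorname{vol})$ | $O(k)$ |
| ASPR [MWP23] | $M$-matrix | $\tilde O(k\sqrt\kappa\,\widetilde{\operatorname{vol}}+k\operatorname{vol})$ | $O(k)$ |
| [Zho26] | PageRank | $\tilde O(\sqrt\kappa/\rho)$ | $\tilde O(\sqrt\kappa/\rho)$ |
| [CWY26, Zho26]† | PageRank | $\tilde O(\min\{k,\sqrt\kappa\}\operatorname{vol})$ | $\tilde O(\operatorname{vol})$ |
| **Algorithm 1** | $M$-matrix | $\tilde O(\sqrt\kappa\,\widetilde{\operatorname{vol}}+\min\{k,\sqrt\kappa\}\operatorname{vol})$ | $O(k)$ |
| **Algorithm 2**† | diagonally dominant, PageRank | $\tilde O(k^\delta\operatorname{vol})$ | $\tilde O(k)$ |

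### 1.1 Other Related Works

Growing the support through violated coordinates goes back to Chandrasekaran [Cha70]. Wei and Yang [WY26] combined it with Laplacian solvers. Cui, Wei and Yang [CWY26] and Zhou [Zho26] showed that $\tilde O(\sqrt\kappa)$ expansions suffice if each restricted problem is solved accurately. With a first-order inner solver, this gives $\tilde O(\kappa)$ gradients. Zhou's deterministic method avoids Laplacian solvers, but it may leave $S^*$, and its cost is measured by $1/\rho$. FISTA can also leave $S^*$ [FM26].

Proximal steps were used for local PageRank in [HLX+25]. Our step sizes have the recursive pattern of the silver schedule [AP23], with a different analysis.

The closest work to Section 4 is that of Li, Xu, Yang and Zhou [LXYZ26]. They obtain the guarantee of [ACL06] with tolerance $\rho$ in time $\rho^{-1-o(1)}$, assuming idealized exact linear solves and storing the adjacency lists they read. We borrow two of their ideas: recursion on smaller regions with higher thresholds, and charging a solve to the coordinates it doubles. We add the memory bound, and we treat the regularized problem to high accuracy with inexact solves.

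### 1.2 Preliminaries

Let $Q\in\mathbb R^{n\times n}$ be symmetric with nonpositive off-diagonal entries and $0\prec\alpha I\preceq Q\preceq LI$. Put $\kappa=L/\alpha$. For $c\in\mathbb R^n$, define
$$g_c(x)=\tfrac12\langle x,Qx\rangle-\langle c,x\rangle,\qquad r_c(x)=c-Qx=-\nabla g_c(x).$$
Let $x^*(c)$ minimize $g_c$ over $x\ge0$, and let $S^*(c)$ be its support. Then $r_c(x^*(c))\le0$, with equality on $S^*(c)$.

The input vector is $b$. We write $x^*=x^*(b)$, $S^*=S^*(b)$ and $k=|S^*|$, and assume $k\ge1$. An $\varepsilon$-minimizer is an $x\ge0$ with $g_b(x)-g_b(x^*)\le\varepsilon$.

Vector inequalities are coordinatewise. We write $z=z_+-z_-$ for the positive and negative parts, $z(S)=\sum_{j\in S}z_j$, and $\|z\|_Q^2=\langle z,Qz\rangle$. Unmarked norms are Euclidean. Vectors indexed by a subset are extended by zero. As in [MWP23],
$$\operatorname{vol}(S)=\operatorname{nnz}(Q_{:,S}),\qquad\widetilde{\operatorname{vol}}(S)=\operatorname{nnz}(Q_{SS}).$$
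The notation $\tilde O$ hides powers of $\log(2\operatorname{vol}(S^*))$ and of
$$\Lambda=\log_2\big(2\kappa k+\|b_+\|^2/(\alpha\varepsilon)\big),$$
and no dependence on $n$.

Our upper bounds count operations on real numbers and words of working memory. The input is read-only, and each column of $Q$ is a list sorted by row index. Its length and each $b_j$ are available in constant time. The set $\{j:b_j>0\}$ is given.

For $x$ supported on $U$, merging columns with a heap streams the entries of $Qx$ in time $\tilde O(\operatorname{vol}(U))$ and space $O(|U|)$. We call this a *full gradient*. A *restricted gradient* is a product with $Q_{UU}$. Table 1 follows [MWP23] in charging $\widetilde{\operatorname{vol}}(U)$ for it. Without direct access to $Q_{UU}$, it costs at most a full gradient. Section 4 does not use this convention.

## 2 Regularized PageRank and Safe Points

Consider a graph with adjacency matrix $A$, positive degrees $d_j$ and degree matrix $D$. For a seed distribution $s$ and parameters $\alpha\in(0,1)$ and $\rho>0$, the $\ell_1$-regularized PageRank problem is the case
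$$Q=\alpha I+\tfrac{1-\alpha}2\big(I-D^{-1/2}AD^{-1/2}\big),\qquad b=\alpha D^{-1/2}s-\alpha\rho D^{1/2}\mathbf 1 .$$
Here $L=1$ and $\sum_{j\in S^*}d_j\le1/\rho$ [FRS+19].

### 2.1 Geometry of the Problem

We use the following comparison principle, valid for $\sigma\ge0$:
$$\text{if }((Q+\sigma I)z)_j\le0\text{ whenever }z_j>0,\text{ then }z\le0.\tag{1}$$
Indeed, the signs of $Q$ give $\langle z_+,(Q+\sigma I)z_+\rangle\le\langle z_+,(Q+\sigma I)z\rangle\le0$. Applied to principal submatrices, (1) shows that $(Q_{UU}+\sigma I)^{-1}$ has nonnegative entries.

Call $x\ge0$ *$c$-safe* if $r_c(x)\ge0$ on $\operatorname{supp}(x)$, and let
$$U_c(x)=\operatorname{supp}(x)\cup\{j:r_c(x)_j>0\}.$$
At a safe point, the residual is nonnegative on $U_c(x)$ and nonpositive elsewhere. The first statement below is essentially the geometric result of [MWP23].

**Proposition 1.** *Let $x$ be $c$-safe and $e=x^*(c)-x$.*

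1. *We have $e\ge0$ and $U_c(x)\subseteq S^*(c)$.*
2. *We have $2(g_c(x)-g_c(x^*(c)))=\|e\|_Q^2\le\langle r_c(x)_+,e\rangle$. Consequently,*
$$\|e\|\le\frac{\|r_c(x)_+\|}\alpha,\qquad\|e\|_Q^2\le\frac{\|r_c(x)_+\|^2}\alpha,\qquad\|r_c(x)_+\|\le\kappa\|c_+\|.$$
3. *If $x\le x'$ and $c\le c'$, then $U_c(x)\subseteq U_{c'}(x')$.*

*Proof.* For Statement 3, if $x'_j=0$, then $x_j=0$ and $r_c(x)_j\le r_{c'}(x')_j$.

For Statement 1, $x_j>x^*_j(c)$ implies $(Qx)_j\le c_j\le(Qx^*(c))_j$, so (1) gives $e\ge0$. Statement 3 then gives $U_c(x)\subseteq U_c(x^*(c))=S^*(c)$.

Thus $e$ is supported on $S^*(c)$, where $r_c(x^*(c))=0$ and $Qe=r_c(x)$. This proves the first claim of Statement 2, and Cauchy–Schwarz gives the next two. Applied at the safe point $0$, they give $\|x^*(c)\|\le\|c_+\|/\alpha$. Finally, $\|r_c(x)_+\|\le L\|e\|\le L\|x^*(c)\|$. ∎

An approximate linear solve can be made one-sided, so that it preserves safety.

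**Lemma 2.** *Let $M=Q_{UU}+\sigma I$ with $\sigma\ge0$, let $a\in\mathbb R^U_{\ge0}$ and $\xi>0$, and put $\xi'=\xi/(4\kappa|U|)$. If $\|Mz-(a-\xi'\mathbf 1)\|\le\xi'$, then $h=z_+$ satisfies $0\le a-Mh\le\xi\mathbf 1$.*

We denote such an $h$ by $\operatorname{Lin}(U,\sigma,a,\xi)$. Suppose $x\ge0$ is supported on $U$ and $r_c(x)_U\ge0$. Then $x^+=x+\operatorname{Lin}(U,\sigma,r_c(x)_U,\xi)$ satisfies $x^+\ge x$ and
$$\sigma(x^+-x)\le r_c(x^+)\le\sigma(x^+-x)+\xi\mathbf 1\quad\text{on }U.\tag{2}$$
In particular, $x^+$ is $c$-safe.

### 2.2 Algorithmic Intuition

By Proposition 1, every positive residual at a safe point identifies an element of $S^*$. ASPR solves a complete restricted problem after each such discovery. Our algorithms make expensive solves rare.

Algorithm 1 varies the conditioning of the solves. A solve costing about $2^j$ gradients occurs once every $2^{j+1}$ steps. Algorithm 2 varies their size. It makes most discoveries in small subproblems, whose data it recomputes only when needed.

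## 3 Accelerated Proximal Steps inside the Support

Let $\nu(t)$ be the largest $j$ such that $2^j$ divides $t$, and put $\sigma_t=L4^{-\nu(t)}$. Let $J$ be the least positive integer with $2^J-1\ge2(J+1)\sqrt\kappa$. Put $T=2^J=O(\sqrt\kappa\log(2\kappa))$.

> **Algorithm 1: Proximal steps with dyadic step sizes**
>
> 1. Set $x\gets0$, $\xi\gets\alpha\sqrt{\varepsilon/(8L)}$ and $K\gets\lceil\log_2(2+2L\|b_+\|^2/(\alpha^2\varepsilon))\rceil$.
> 2. In each of $K$ epochs, for $t=1,\dots,T-1$:
>    - $U\gets U_b(x)$;
>    - $x\gets x+\operatorname{Lin}(U,\sigma_t,r_b(x)_U,\xi/|U|)$, using conjugate gradients.
> 3. Return $x$.

We analyze a slower reference sequence, which sets aside the residual left by a long step until a longer step occurs. Given a $c$-safe point $y_0$, let $q_0=0$. For $1\le t<T$, put $t'=t-2^{\nu(t)}$, $W_t=U_c(y_{t-1})$, and
$$h_t=(Q_{W_tW_t}+\sigma_tI)^{-1}\big(r_c(y_{t-1})-q_{t'}\big)_{W_t},\qquad y_t=y_{t-1}+h_t,\qquad q_t=q_{t'}+\sigma_th_t.\tag{3}$$
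The key property is that displacements over intervals $(t',t]$ of equal length have nonpositive $Q$-inner products. This bounds the total residual left behind at each scale.

**Lemma 3.** *The points in (3) are $c$-safe and nondecreasing. With $G_t=g_c(y_t)-g_c(x^*(c))$,*
$$G_{T-1}\le\frac{(J+1)\sqrt\kappa}{T-1}\,G_0\le\frac{G_0}2 .$$

Algorithm 1 dominates a reference sequence coordinatewise, so it never has to store the vectors $q_t$.

**Theorem 4.** *The iterates of Algorithm 1 are nondecreasing and bounded above by $x^*$. Every set $U$ it uses lies in $S^*$, and its output is an $\varepsilon$-minimizer.*

**Theorem 5 (Computational complexities).** *Algorithm 1 can be implemented deterministically in space $O(k)$, with $\tilde O(\sqrt\kappa)$ restricted gradients and $\tilde O(\min\{k,\sqrt\kappa\})$ full gradients, all at vectors supported in $S^*$. In the accounting of [MWP23], its time is*
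$$\tilde O\Big(\sqrt\kappa\,\widetilde{\operatorname{vol}}(S^*)+\min\{k,\sqrt\kappa\}\operatorname{vol}(S^*)\Big).$$
*With access to columns only, its time is $\tilde O(\sqrt\kappa\operatorname{vol}(S^*))$.*

Nesterov's worst-case strongly convex quadratic [Nes04, §2.1.4] has a tridiagonal $M$-matrix Hessian and a positive minimizer. Hence $\Omega(\sqrt\kappa)$ gradients are necessary in this class for methods that move a coordinate only after seeing a nonzero gradient in it.

## 4 Almost-Linear-Time PageRank in Small Memory

In this section we also assume $Q\mathbf 1\ge0$. We only need $\alpha$ and $L$ to bound the spectrum of $Q_{S^*S^*}$.

This covers PageRank. Substituting $x=D^{1/2}z$ preserves supports and objective values, and gives the Hessian $\alpha D+\frac{1-\alpha}2(D-A)$. Its row sums are positive, and its spectrum on $S^*$ lies in $[\alpha,1/\rho]$. For PageRank, $\tilde O$ therefore also hides powers of $\log(1/\rho)$.

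Given guesses $\hat k$ and $\hat V$ for $k$ and $\operatorname{vol}(S^*)$, define weights
$$w_j=1+\operatorname{vol}(\{j\})\,\hat k/\hat V .$$
They control both memory and time, since $|S|\le w(S)$ and $\operatorname{vol}(S)\le w(S)\hat V/\hat k$. The *mass* of a $c$-safe point is $\mu_c(x)=\|r_c(x)_+\|_1$.

**Lemma 6.** *Let $x$ be $c$-safe.*

1. *If $x'\ge x$ is $c$-safe, then $\mu_c(x')\le\mu_c(x)$.*
2. *The entries of $r_c(x)_-$ on $S^*(c)$ sum to at most $\mu_c(x)$.*
3. *Let $\theta>0$, $a=r_c(x)_+$ and $c'=r_c(x)-\theta w$. If $h$ is $c'$-safe, then $x+h$ is $c$-safe, and*
$$F(h)=\{j:a_j-(Qh)_j\ge\theta w_j\}$$
*contains $U_{c'}(h)$ and has weight at most $\mu_c(x)/\theta$. In particular, $S^*(c')\subseteq S^*(c)$ and $w(S^*(c'))\le\mu_c(x)/\theta$.*

The set $F(h)$ is what saves memory. We cannot store $c'$ on the boundary of the explored set, and recomputing one entry requires reading a column. But membership in $F(h)$ can be tested from the sparse vector $a$, and only indices that pass need recomputation.

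Fix a depth $\ell\ge1$ and put $p=(2\hat k)^{1/\ell}$.

> **Algorithm 2: Recursive solver with filtered residuals**
>
> $\operatorname{Rec}(i,c,\tau)$: set $x\gets0$. While $\mu:=\mu_c(x)>\tau$, perform this *round*:
> 1. $\theta\gets\mu/p^{i-1}$.
> 2. $y\gets x+\operatorname{Rec}(i-1,\ r_c(x)-\theta w,\ \theta)$.
> 3. $H\gets U_c(y)$ and $x\gets y+\operatorname{Lin}(H,0,r_c(y)_H,\mu/(8|H|))$.
>
> Then return $x$.
>
> Main routine: start with $\hat k=\hat V=1$ and run $\operatorname{Rec}(\ell,b,\sqrt{2\alpha\varepsilon})$. If a set $U_b(x)$ or $U_b(y)$ of this root call has size above $\hat k$ or volume above $\hat V$, double the exceeded guess and restart.

Divide the rounds of a call into *phases*. A phase that starts with mass $\mu_0$ ends when the mass falls below $\mu_0/2$ or the call stops. Put $N=1+\log_2(1+16\kappa\hat k)$.

**Lemma 7.** *In a phase of a call at level $i$, at most $20Np$ rounds end at a point $x^+$ with $\mu_c(x^+)\ge\mu_0/2$ and $w(U_c(x^+))\le p^i$.*

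For the linear systems we use two known results.

**Fact 8.** *Let $M$ be a positive-definite matrix of order $m$ that is a graph Laplacian plus a nonnegative diagonal. Each of the following tasks can be completed with probability at least $3/4$.*

1. *[KPPS17] In one pass over $M$, compute a matrix $P$ of the same type with $M\preceq P\preceq2M$, using $m\operatorname{polylog}m$ words and $\operatorname{nnz}(M)\operatorname{polylog}m$ time.*
2. *[ST14] Given such a $P$ and a vector $a$, compute $u$ with $\|u-P^{-1}a\|_P\le\frac14\|P^{-1}a\|_P$ in time $\operatorname{nnz}(P)\operatorname{polylog}m$.*

**Theorem 9 (Computational complexities).** *Suppose $Q\mathbf 1\ge0$. Algorithm 2 updates only coordinates in $S^*$ and returns an $\varepsilon$-minimizer $x\le x^*$. For an absolute constant $C$, its expected time is*
$$k^{1/\ell}\,\big(C\log(2\kappa k)\big)^{2\ell}\cdot\tilde O(\operatorname{vol}(S^*)),$$
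*and its space is $O(\ell k)+k\operatorname{polylog}k$. For fixed $\delta>0$, the choice $\ell=\lceil1/\delta\rceil$ gives expected time $\tilde O(k^\delta\operatorname{vol}(S^*))$ and space $\tilde O(k)$.*

## 5 A Memory Lower Bound beyond PageRank

Algorithm 2 uses diagonal dominance, and it reads some columns outside $S^*$. We show that these two allowances cannot both be dropped.

A *query* asks for one entry of a column's list, or for the list's length. A run is *confined* if it queries only columns in $S^*$, as ISTA, ASPR and Algorithm 1 do. Here memory means the number of bits of state kept between queries. Access to $b$ and to a random string is free.

**Theorem 10.** *There is a constant $c_0>0$ with the following property. For all $m\ge2$ and all $R$ above an absolute constant, there is a family of instances with*
$$k=4m+1,\quad\operatorname{vol}(S^*)=\Theta(mR),\quad\widetilde{\operatorname{vol}}(S^*)=O(m),\quad\kappa=O(R^2m^4),\quad\varepsilon=\Theta(m^{-6}).$$
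*Suppose a randomized algorithm has at most $c_0R/\log R$ bits of memory. Suppose also that on each instance, with probability at least $0.9$, it is confined and returns an $\varepsilon$-minimizer. Then it makes $\Omega(k\operatorname{vol}(S^*)/\log R)$ queries in the worst case.*

For $R=m^2$, this applies to memory of order $k^2/\log k$ bits. On these instances Algorithm 1 can store $Q_{UU}$ in $O(k)$ words, and it then makes $\tilde O(k\operatorname{vol}(S^*))$ queries.

## 6 Conclusion

For every symmetric positive-definite $M$-matrix, staying inside the unknown support with $O(k)$ memory costs an accelerated method only logarithmic factors in its gradient count. For PageRank, nearly the same memory allows almost-linear time. Our upper bounds assume real arithmetic, and we have not analyzed rounding. We leave open whether reading columns outside the support extends Theorem 9 to all $M$-matrices.

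## References

- [ACL06] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.
- [AP23] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. Preprint, 2023.
- [BC82] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput., 1982.
- [Cha70] R. Chandrasekaran. A special case of the complementary pivot problem. Opsearch, 1970.
- [CWY26] G. Cui, Z. Wei, M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
- [FM26] K. Fountoulakis, D. Martínez-Rubio. Complexity of classical acceleration for $\ell_1$-regularized PageRank. arXiv:2602.21138.
- [FRS+19] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, M. Mahoney. Variational perspective on local graph clustering. Math. Program., 2019.
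- [FY22] K. Fountoulakis, S. Yang. Open problem: Running time complexity of accelerated $\ell_1$-regularized PageRank. COLT 2022.
- [HLX+25] B. Huang, L. Luo, Y. Xiao, D. Yang, B. Zhou. Accelerated evolving set processes for local PageRank computation. NeurIPS 2025.
- [KPPS17] R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. SODA 2017.
- [LXYZ26] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959.
- [MWP23] D. Martínez-Rubio, E. Wirth, S. Pokutta. Accelerated and sparse algorithms for approximate personalized PageRank and beyond. COLT 2023.
- [Nes04] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
- [Raz92] A. Razborov. On the distributional complexity of disjointness. Theoret. Comput. Sci., 1992.
- [ST14] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl., 2014.
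- [WY26] Z. Wei, M. Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339.
- [Zho26] B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918.

## Appendix A. Missing Proofs

### Proof of Lemma 2

The hypothesis gives $0\le a-Mz\le2\xi'\mathbf 1$. If $z_j>0$, then $(Mh)_j\le(Mz)_j\le a_j$. Otherwise $(Mh)_j\le0\le a_j$. This proves the lower bound.

Since $M^{-1}a\ge0$,
$$\|h-z\|=\|z_-\|\le\|z-M^{-1}a\|\le2\xi'\sqrt{|U|}\,\|M^{-1}\|.$$
The condition number of $M$ is at most $\kappa$. So every entry of $a-Mh$ is at most $2\xi'+2\xi'\kappa\sqrt{|U|}\le\xi$. ∎

### Proof of Lemma 3

*Invariants.* We show by induction that $h_t\ge0$, and that $q_t$ is nonnegative, supported on $W_t$, and equal to $r_c(y_t)$ there. These facts imply that $y_t$ is safe and, by Proposition 1, that the sets $W_t$ are nested. Put $W_0=\emptyset$.

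The map $u\mapsto u'$ clears the lowest nonzero bit. Applying it $\nu(t)$ times to $t-1$ gives $t'$, so $q_{t'}\le q_{t-1}$. Also, $q_{t-1}\le r_c(y_{t-1})$ on $W_t$: there is equality on $W_{t-1}$, and on the rest of $W_t$ the left side vanishes. Hence $h_t\ge0$. By (3), $r_c(y_t)=q_{t'}+\sigma_th_t=q_t$ on $W_t$, which completes the induction.

For $u<t$ and $\Delta=y_t-y_u$, expanding $g_c$ at $y_t$ gives
$$G_u-G_t=\tfrac12\|\Delta\|_Q^2+\langle q_t,\Delta\rangle\ge\tfrac12\|\Delta\|_Q^2+\sigma_t\|h_t\|^2,\tag{4}$$
because $q_t\ge\sigma_th_t$ and $\Delta\ge h_t\ge0$. In particular, $G_t$ is nonincreasing.

*Residual inside $W_t$.* Fix $0\le j<J$ and put $\sigma=L4^{-j}$. For $s\in I_j:=\{1\le s<T:\nu(s)=j\}$, let $\Delta_s=y_s-y_{s'}$. The intervals $(s',s]$, $s\in I_j$, are disjoint.

If $u<s$ lie in $I_j$, then $\Delta_u$ is supported on $W_u\subseteq W_{s'}$. On $W_{s'}$ we have $Q\Delta_s=q_{s'}-q_s=-\sigma h_s$. Therefore
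$$\langle\Delta_u,Q\Delta_s\rangle=-\sigma\langle\Delta_u,h_s\rangle\le-\sigma\langle h_u,h_s\rangle .$$
Expanding $\|\sum_{s\in I_j}\Delta_s\|_Q^2\ge0$ gives $2\sigma\sum_{u<s}\langle h_u,h_s\rangle\le\sum_s\|\Delta_s\|_Q^2$. Together with (4), this yields
$$\sigma\Big\|\sum_{s\in I_j}h_s\Big\|^2\le\sum_{s\in I_j}\big(\sigma\|h_s\|^2+\|\Delta_s\|_Q^2\big)\le2\sum_{s\in I_j}(G_{s'}-G_s)\le2G_0 .$$
When the recursion for $q_t$ is unrolled, $\sigma_sh_s$ appears exactly if $s\le t<s+2^{\nu(s)}$. Thus
$$\Big\|\sum_{t=1}^{T-1}q_t\Big\|\le\sum_{j=0}^{J-1}2^jL4^{-j}\Big\|\sum_{s\in I_j}h_s\Big\|\le J\sqrt{2LG_0}.\tag{5}$$

*Residual outside $W_t$.* Write $r_c(y_t)_+=q_t+f_t$. The vector $f_t$ is supported on $U_c(y_t)\setminus U_c(y_{t-1})$, so these vectors have disjoint supports. Outside $W_t$ we have $r_c(y_{t-1})\le0$. Hence, by (4),
$$\|f_t\|^2\le\|Qh_t\|^2\le L\|h_t\|_Q^2\le2L(G_{t-1}-G_t).$$
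It follows that $\|\sum_tf_t\|\le\sqrt{2LG_0}$.

*Conclusion.* Proposition 1 and $y_t\ge y_0$ give $2G_t\le\langle q_t+f_t,\,x^*(c)-y_0\rangle$. Also, $\|x^*(c)-y_0\|\le\sqrt{2G_0/\alpha}$. Summing over $t$ and using (5),
$$2(T-1)G_{T-1}\le(J+1)\sqrt{2LG_0}\sqrt{2G_0/\alpha}=2(J+1)\sqrt\kappa\,G_0 .\qquad∎$$

### Proof of Theorem 4

By (2), the iterates are safe and nondecreasing. By Proposition 1, they lie below $x^*$, and the sets $U$ are nested subsets of $S^*$.

Order the indices by when they enter $U$, breaking ties arbitrarily. Let $v_j=\xi/i$ if $j$ is the $i$-th index, and $v_j=0$ if $j$ never enters. Then $\|v\|\le2\xi$, and at every step $\xi/|U|\le v_j$ for all $j\in U$.

Put $c=b-v$. Run (3) for $K$ epochs, starting at $0$ and beginning each later epoch at the last point of the previous one. We claim that the reference point $y$ always lies below the corresponding iterate $x$.

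Suppose $y\le x$ before a step with parameter $\sigma$. Then $W=U_c(y)\subseteq U_b(x)$. On $W$ we have $r_c(y^+)\ge\sigma(y^+-y)$ by the invariants above, and $r_c(x^+)\le\sigma(x^+-x)$ by (2). Hence
$$(Q+\sigma I)y^+\le c+\sigma y\le c+\sigma x\le(Q+\sigma I)x^+\quad\text{on }W.$$
Since $y^+$ vanishes outside $W$, (1) gives $y^+\le x^+$, as claimed.

The initial gap for $c$ is at most $\|b_+\|^2/(2\alpha)$. By Lemma 3, the final reference point satisfies
$$\|x^*(c)-y\|\le2^{-K/2}\|b_+\|/\alpha\le\sqrt{\varepsilon/(2L)}.$$
Adding the variational inequalities for $x^*$ and $x^*(c)$ gives $\|x^*-x^*(c)\|\le\|v\|/\alpha\le\sqrt{\varepsilon/(2L)}$. Since $y\le x\le x^*$, we obtain $\|x^*-x\|^2\le2\varepsilon/L$. By Proposition 1, the gap at $x$ is $\frac12\|x^*-x\|_Q^2\le\varepsilon$. ∎

### Proof of Theorem 5

Give step $t$ the *price* $2^{\nu(t)}$. Its matrix has condition number at most $1+4^{\nu(t)}$, and $\|r_b(x)_U\|\le\kappa\|b_+\|$. So conjugate gradients meet the requirement of Lemma 2 within $O(2^{\nu(t)}\Lambda)$ restricted gradients, storing a constant number of vectors on $U$. The total price is $KJT/2=O(\sqrt\kappa\Lambda^3)$.

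A full gradient determines $U_b(x)$ in space $O(k)$, because new entries are kept only if they are positive, and these lie in $S^*$. It remains to limit the number of full gradients.

Call a maximal run of steps using the same $U$ a *stretch*. There are at most $\min\{k,KT\}$ stretches. Within one, let $P$ be the price of the steps accepted so far. Take the longest block of upcoming steps of total price at most $P$, or a single step if this block is empty. Save the current point, execute the block with $U$ fixed, and test whether $U_b(x)=U$.

With $U$ fixed, the points remain safe and nondecreasing, so $U_b(x)$ can only grow. If the test succeeds, the block therefore agrees with Algorithm 1, and we accept it. Otherwise we find, by bisection, the first step after which the set changes, recomputing from the saved point. That step ends the stretch.

Any two consecutive accepted blocks at least double $P$, so a stretch needs $O(\Lambda)$ tests. Bisection is needed only for a block of several steps, whose price is at most $P$. Recomputation thus multiplies the total price by $O(\Lambda)$. The stated bounds follow. ∎

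### Proof of Lemma 6

The column sums of every principal submatrix $Q_{EE}$ are nonnegative. Together with the signs of $Q$, this gives
$$z\ge0\text{ on }E\ \text{ and }\ z\le0\text{ outside }E\quad\Longrightarrow\quad\sum_{j\in E}(Qz)_j\ge0.\tag{6}$$

For Statement 1, take $E=U_c(x')$ and $z=x'-x$. Then $\mu_c(x')=\sum_Er_c(x')_j\le\sum_Er_c(x)_j\le\mu_c(x)$.

For Statement 2, take $E=S^*(c)$ and $z=x^*(c)-x$. This gives $\sum_Er_c(x)_j\ge0$.

For Statement 3, note that $r_c(x+h)=r_{c'}(h)+\theta w$ is positive on $\operatorname{supp}(h)$ and at least $r_c(x)$ elsewhere. So $x+h$ is safe. Since $r_{c'}(h)\le a-Qh-\theta w$, the set $F(h)$ contains $U_{c'}(h)$. Applying (6) with $E=F(h)$ and $z=h$ gives $\theta w(F(h))\le a(F(h))\le\mu_c(x)$. The last claims follow by taking $h=x^*(c')$. ∎

### Proof of Lemma 7

By Lemma 6, (2) and induction, the iterates of every call are safe and nondecreasing, and $S^*(c)\subseteq S^*$. Let $x^0$ be the first point of the phase. Put $s=r_c(x^0)_-$ and $\zeta=\mu_0/(8Lp^i)$.

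Consider a counted round $x\to y\to x^+$. Its mass $\mu$ is at most $\mu_0$. The recursive call returns with mass at most $\theta$, and $w\ge\mathbf 1$, so $r_c(y)\le2\theta w$.

Following the doubling idea of [LXYZ26], define
$$z=(x^+-y)-(y-x^0),\qquad E=\{j:z_j>\zeta\}\cup\big(U_c(x^+)\setminus H\big).$$
The vector $z$ is supported on $H$, and
$$r_c(x^+)+Qz=2r_c(y)-r_c(x^0)\le4\theta w+s.\tag{7}$$
Let $\bar z$ keep the entries of $z$ that lie in $(0,\zeta]$. Then (6) applies to $z-\bar z$ and $E$. Both $E$ and $H$ lie in $U_c(x^+)\subseteq S^*$ and have at most $p^i$ elements. Hence
$$\sum_{j\in E}(Qz)_j\ge\sum_{j\in E}(Q\bar z)_j\ge-L\zeta p^i=-\mu_0/8 .$$
Outside $E$, the positive part of $r_c(x^+)$ lies in $H$ and sums to at most $\mu_0/8$, by (2). Summing (7) over $E$ therefore gives
$$\mu_0/2\le\mu_c(x^+)\le4\theta w(E)+s(E)+\mu_0/4.$$
As $\theta\le\mu_0/p^{i-1}$,
$$\frac14\le\frac{4w(E)}{p^{i-1}}+\frac{s(E)}{\mu_0}.\tag{8}$$

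Each index belongs to $E$ in at most $N$ counted rounds. Indeed, it lies in $U_c(x^+)\setminus H$ at most once. Moreover, $z_j>\zeta$ implies $x_j^+-x^0_j>2(x_j-x_j^0)+\zeta$. This difference never exceeds $\mu_0/\alpha\le16\kappa\hat k\zeta$, by Proposition 1.

All the sets $E$ lie in the largest counted set $U_c(x^+)$. That set has weight at most $p^i$, and $s$ sums to at most $\mu_0$ on it, by Lemma 6. So the right sides of (8) sum to at most $N(4p+1)\le5Np$, and there are at most $20Np$ counted rounds. ∎

### Proof of Theorem 9

*Correctness and number of rounds.* By Lemma 6, a non-root call at level $i$ has $w(S^*(c))\le p^i$. It also has $\|c_+\|_1/\tau\le p^i$. At level $0$, the inequalities $w_j>1$ force $S^*(c)=\emptyset$. Then $c\le0$, and the call returns immediately.

Every other non-root call has $O(N)$ phases, and hence $O(N^2p)$ rounds by Lemma 7. Until a restart, the sets of the root have weight at most $2\hat k=p^\ell$. So the root performs $O(\Lambda Np)$ rounds.

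These sets lie in $S^*$. Thus $\hat k\le2k$, $\hat V\le2\operatorname{vol}(S^*)$, and there are $O(\log(2\operatorname{vol}(S^*)))$ restarts. The output is safe and has mass at most $\sqrt{2\alpha\varepsilon}$. By Proposition 1, it is an $\varepsilon$-minimizer below $x^*$.

*Residuals.* Each active call stores its current point, and its residual on the corresponding set $U_c$, in search trees. This takes $O(\ell k)$ words in total. The root refreshes its residual by a full gradient.

A non-root call does not store $c$. We have $c=b-Q\bar x-\bar\theta w$, where $\bar x$ and $\bar\theta$ are the sums of the current points and thresholds of its ancestors. By symmetry of $Q$, one entry $c_j$ can be computed from column $j$ in time $\tilde O(\ell\operatorname{vol}(\{j\}))$.

The parent supplies $\operatorname{supp}(c_+)$ from its stored positive residual $a$. For a current point $h$ of the child, every other element of $U_c(h)$ occurs in a column indexed by $\operatorname{supp}(h)$. Merge these columns with the supplied list, and test each index for membership in $F(h)$, using the parent's $a$ and $\theta$. Compute $c_j$ only if the test succeeds.

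By Lemma 6, no element of $U_c(h)$ is missed. All columns read belong to $F(h)$, whose volume is at most $p^i\hat V/\hat k$. So a refresh at level $i$ takes time $\tilde O(\ell p^i\hat V/\hat k)$ and space $O(k)$.

*Linear systems.* Let $M=Q_{HH}$, and let $a'$ be the shifted right-hand side of Lemma 2. Starting at $z=0$, repeat the following attempt until the test in that lemma succeeds:

1. Compute a fresh $P$ and then $u\approx P^{-1}(a'-Mz)$ by Fact 8, cutting off both routines at their resource bounds.
2. Replace $z$ by $z+u$ if this decreases $\frac12\langle z,Mz\rangle-\langle a',z\rangle$.

An attempt makes $O(1)$ passes over the columns of $H$. It takes $\tilde O(\operatorname{vol}(H))$ time and $|H|\operatorname{polylog}|H|$ space.

The error $e=M^{-1}a'-z$ never increases in $M$-norm. With probability at least $9/16$ both routines succeed, and then
$$\|e-u\|_M\le\|(I-P^{-1}M)e\|_M+\tfrac14\|P^{-1}Me\|_P\le\tfrac34\|e\|_M .$$
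Since $\|r_c(y)_H\|_1\le\mu$, the required relative accuracy is inverse polynomial in $\kappa k$. So $O(\log(2\kappa k))$ attempts suffice in expectation.

*Total.* For one pair of guesses, level $i$ has at most $\Lambda(C_1N^2p)^{\ell-i+1}$ rounds, where $C_1$ is an absolute constant. Excluding recursion, each costs $\tilde O(\ell p^i\hat V/\hat k)$ in expectation. As $p^\ell=2\hat k$, the sum is
$$\ell^2p\,(C_1N^2)^\ell\,\tilde O(\hat V).$$
Detecting an exceeded guess costs at most $\tilde O(\operatorname{vol}(S^*))$ more. Summing over the restarts proves the theorem. ∎

### Proof of Theorem 10

*Instances.* The indices are $3m$ *sources*, an index $u_1$, and then the *labels* $(\beta,t,e)\in[R]\times[m]\times\mathbb Z_3$ in lexicographic order. We call $\beta$ the block and $t$ the level of a label. Make the following independent uniform choices:

- for each block $\beta$, a bijection $\pi_\beta$ from the sources to the labels of that block;
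- for each level $t$, a pair $X_t,Y_t\in\mathbb Z_3^R$ that agree in exactly one coordinate $\beta_t$.

Put $u_{t+1}=(\beta_t,t,X_t(\beta_t))$, and call $u_1,\dots,u_{m+1}$ the *hubs*.

Join each source $i$ to each $\pi_\beta(i)=(\beta,t,e)$, with weight $3$ if $e=X_t(\beta)$ and weight $1$ otherwise. For $t\le m$, join $u_t$ to every $(\beta,t,Y_t(\beta))$ with weight $1$. The off-diagonal entries of $Q$ are the negated weights.

Let $\eta=(m+1)^{-2}$ and $\Gamma=36R^2/\eta$. The diagonal of $Q$ is $2$ at hubs and $\Gamma$ elsewhere. The vector $b$ equals $\Gamma$ at sources, $1$ at $u_1$, and $-(3+\eta)$ at labels.

The hubs induce a path, whose matrix has least eigenvalue at least $\eta$. The off-diagonal absolute row sums are at most $3R$. Splitting $z$ into its hub part $z_1$ and the rest $z_2$,
$$\|z\|_Q^2\ge\eta\|z_1\|^2-6R\|z_1\|\|z_2\|+(\Gamma-3R)\|z_2\|^2\ge\tfrac\eta2\|z\|^2 .$$
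So we may take $\alpha=\eta/2$ and $L=2\Gamma$.

Let $\bar x$ equal $1+\eta/3$ at sources, $1$ at hubs and $0$ elsewhere. Checking each row gives $Q\bar x\ge b$. Here we use that a level-$t$ label adjacent to $u_t$ has source weight $3$ only if it is a hub. By (1), $x^*\le\bar x$.

Next, the vector equal to $1$ at sources, $\eta(m+2-t)^2/2$ at $u_t$ and $0$ elsewhere is $b$-safe, so it lies below $x^*$. Hence $S^*$ consists of the sources and hubs, and $x^*\ge\eta/2$ on it. This gives the stated parameters.

Take $\varepsilon=\eta^3/100$. Every $\varepsilon$-minimizer is within $\eta/5$ of $x^*$, and so determines all hubs.

*A short window.* Let the algorithm have $B$ bits of memory and make at most $q$ queries. Call a query to the column of a level-$t$ label *premature* if column $u_t$ has not been queried yet.

As long as there has been no premature query and no query to $u_t$, no column of level $t$ or higher has been queried. The answers are then independent of $\beta_t$, because $X_t$ is. So the first premature query lies in $S^*$ with probability at most $1/R$. Likewise, the probability of a correct output with neither a premature query nor a query to $u_m$ is at most $1/R$.

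For large $R$, with probability at least $0.8$ the run is therefore *good*: it is confined, has no premature query, and reaches $u_1,\dots,u_m$ in order. For $t<m$, *window $t$* runs from the first query to $u_t$ until just before the first query to a level-$t$ column. In a good run the windows are disjoint, and that column is $u_{t+1}$.

By averaging, there is a $t$ such that, with probability at least $0.6$, the run is good and window $t$ has at most $q_0=4q/(m-1)$ queries. Fix this $t$.

*Few useful queries.* A *hit* is a distinct entry of a source column that is read and holds a level-$t$ label. We use a union bound over memory states, as in [BC82].

Fix all the pairs $(X_{t'},Y_{t'})$, the random string, and the sources adjacent to $u_2,\dots,u_t$. From a fixed memory state, run at most $q_0$ queries. Stop at any column other than a source or one of $u_1,\dots,u_t$.

While fewer than $m$ source entries of a block have been read, more than $m$ remain unrevealed. A new query in that block is then a hit with conditional probability at most $3/m$. If $Z$ counts these hits, then
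$$\mathbb E\,2^Z\le(1+3/m)^{q_0}\le2^{5q_0/m}.$$
The blocks with at least $m$ entries read contribute at most $3q_0/m$ further hits. By Markov's inequality, with probability at least $15/16$, all $2^B$ starting states produce at most
$$h_0=8q_0/m+B+4$$
hits.

*A communication protocol.* Alice holds $X_t$, Bob holds $Y_t$, and all other choices are public. Alice simulates the algorithm until it is about to query $u_t$, and sends its state. Bob continues for at most $q_0$ queries. At each hit he sends the block $\beta$ and receives $X_t(\beta)$. When the algorithm asks for a level-$t$ column, he outputs its block. They give up on any query inconsistent with a good run, or if there are more than $h_0$ hits.

The protocol finds $\beta_t$ with probability at least $0.6-1/16>1/2$, using $O(h_0\log R)$ bits.

By [Raz92], deciding whether two subsets of $[R]$ are disjoint or share exactly one element needs $\Omega(R)$ bits, with public coins and error $1/3$. Given such sets, Alice encodes members by $0$ and nonmembers by $1$. Bob encodes members by $0$ and nonmembers by $2$. They apply a public random permutation to the coordinates, and an independent one to the three symbols in each coordinate.

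Uniquely intersecting sets now yield exactly the distribution of $(X_t,Y_t)$. Running the protocol twice and checking the returned coordinates solves the problem with error at most $1/4$. Hence $h_0=\Omega(R/\log R)$. For small enough $c_0$, this gives
$$q=\Omega(m^2R/\log R)=\Omega(k\operatorname{vol}(S^*)/\log R).\qquad∎$$

## Appendix B. Algorithmic Comparisons

We compare upper bounds and ignore logarithmic factors.

Relative to ASPR, Algorithm 1 divides the first term by $k$ and never increases the second. It improves on ISTA by at least $\sqrt\kappa$ in every regime.

For PageRank, $\operatorname{vol}(S^*)\le2/\rho$, so Algorithm 1 meets the $\tilde O(1/(\rho\sqrt\alpha))$ target of [FY22]. Relative to the deterministic method of [Zho26], it replaces $1/\rho$ by the actual volume and reduces the storage to $O(k)$. It also attains the $\sqrt\kappa\operatorname{vol}(S^*)$ bound of the randomized methods in [CWY26, Zho26], without randomness or a Laplacian solver.

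Algorithm 2 replaces the factor $\min\{k,\alpha^{-1/2}\}$ of those randomized methods by $k^\delta$, and reduces their memory from $\operatorname{vol}(S^*)$ to $k$. When $\alpha^{-1/2}<k^\delta$, Algorithm 1 is the better of our two methods. Neither returns the exact minimizer, as the conjugate-directions method of [MWP23] does with $O(k^2)$ memory.
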